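# Existence, asymptotic uniqueness and nonconvergence of ordinary backfitting for additive quantile models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equations that define the ordinary, local constant, backfitting estimator of an additive quantile model, and the algorithm that is meant to solve them. The number of covariates is fixed, the components are smooth, and the covariates and the error have a smooth positive joint density. The bandwidths are of order $n^{-1/5}$, and the kernel is an integer power of the Epanechnikov kernel. We show that, with probability tending to one, the equations have a solution. All solutions within a fixed uniform bound, however rough, are asymptotically equivalent and have the same normal limit. The algorithm need not find them. For two components with nonvanishing derivatives, and under two nondegeneracy conditions, the iteration from any fixed starting function ends in a cycle of period at least two, with probability tending to one. For two covariates, averaging successive iterates restores convergence from every starting value.

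## 1. Introduction

Additive models describe the effect of several covariates by a sum of univariate functions. The classical way of fitting them is ordinary backfitting [Buja, Hastie and Tibshirani (1989)], which smooths partial residuals against one covariate at a time. Three questions come with the method: whether the backfitting equations have a solution, whether it is essentially unique, and whether the iteration converges to it. In mean regression the equations are linear. Opsomer and Ruppert (1997) and Opsomer (2000) answered these questions for local polynomial smoothers, under restrictions on the dependence of the covariates. Xia (2009) proved convergence for two covariates and Nadaraya–Watson smoothers. For smooth backfitting, Mammen, Linton and Nielsen (1999) gave positive answers under weak conditions.

For conditional quantiles, backfitting algorithms were proposed by Fan and Gijbels (1996) and Yu and Lu (2004). Horowitz and Lee (2005) studied a two-stage alternative, and Boente, Martínez and Salibián-Barrera (2017) treated the population version of robust backfitting. The work closest to ours is Lee, Mammen and Park (2010); see also their 2014 paper on varying coefficient models. They derived a normal limit for the iterate obtained after a suitable multiple of $\log n$ cycles from an accurate and nearly smooth pilot estimator. Their result does not concern solutions of the equations or the limit of the algorithm. To our knowledge, the three questions have remained open for quantiles.

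We answer the first two for any fixed number of covariates. Solutions exist, and all solutions within a fixed bound lie within $n^{-21/50}$ of each other, which is of smaller order than their standard error. The answer to the third question is negative, already for two covariates. In a class of regular models with strictly monotone components, which includes linear models with normal errors, the probability that the algorithm converges tends to zero. This contrasts with Xia's theorem for the mean. For two covariates we also show that a damped algorithm converges from every starting value.

Uniqueness is difficult because the equations minimize no criterion and a running quantile need not be smooth. A solution might oscillate from one design point to the next, and open a gap in the residuals that sustains the oscillation. We exclude this by ordering the observations according to the fractional part of their covariate divided by the bandwidth. In this order the quantile smoother is causal, apart from a negligible amount of information. We then count the possible solutions by the method of types [Csiszár and Körner (1981)]. The resulting entropy inequality is in the spirit of Bowen (2010) and Backhausz and Szegedy (2018).

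For nonconvergence we use the theory of order-preserving maps that commute with the addition of constants [Nussbaum (1990), Sine (1990), Gaubert and Gunawardena (2004)]. An arithmetic argument shows that convergence requires two observations, each of which is the local quantile at the other. We show that such a pair rarely exists.

Section 2 states the main results. Section 3 discusses the damped algorithm, and Section 4 contains the proofs.

## 2. Main results

We observe independent copies $(X^i,Y^i)$, $1\le i\le n$, of $(X,Y)$, where $X\in[0,1]^d$, $d\ge2$ is fixed, and
$$Y=m_0+m_1(X_1)+\cdots+m_d(X_d)+\varepsilon,\qquad P(\varepsilon\le0\mid X)=\alpha\in(0,1).$$
The components are *centered*, that is, $\int_0^1m_j=0$. We use the weights
$$K_j(x,u)=K\Big(\frac{x-u}{h_j}\Big)\Big/\int_0^1K\Big(\frac{v-u}{h_j}\Big)\,dv .$$
For a tuple $g=(g_1,\dots,g_d)$ of bounded measurable functions, put $R_j^i=Y^i-\sum_{k\ne j}g_k(X_k^i)$ and
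$$F_j(x,\theta;g)=\frac1n\sum_{i=1}^nK_j(x,X_j^i)\{I(R_j^i\le\theta)-\alpha\},\qquad S_jg(x)=\min\{\theta:F_j(x,\theta;g)\ge0\}.$$
Thus $S_jg(x)$ is the smallest minimizer of the kernel-weighted check loss of the partial residuals. We work on the event, of probability tending to one, that no kernel window is empty.

Ordinary backfitting replaces $g_j$ by $S_jg-\int S_jg$, for $j=1,\dots,d$ in turn. We write $T$ for one such cycle. A *solution* is a fixed point of $T$, that is, a centered tuple with
$$S_jg=g_j+\kappa_j,\qquad 1\le j\le d,\tag{2.1}$$
for some constants $\kappa_j$. Let $\mathcal S_n(M)$ be the set of solutions with $\max_j\|g_j\|_\infty\le M$, where $M>\max_j\|m_j\|_\infty$ is arbitrary but fixed.

We make the following assumptions.

- **(A1)** The density $f(x,e)$ of $(X,\varepsilon)$ is positive and twice continuously differentiable on $[0,1]^d\times\mathbb R$. The density of $X$ is continuous.
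- **(A2)** The functions $m_j$ are twice continuously differentiable.
- **(A3)** $K$ is the density proportional to $(1-u^2)^p$ on $[-1,1]$, for an integer $p\ge1$.
- **(A4)** $n^{1/5}h_j\to c_j\in(0,\infty)$.

Assumption (A1) allows strong dependence and heteroscedasticity. Assumption (A3) covers the Epanechnikov, biweight and triweight kernels.

Our first result excludes spurious solutions.

**Proposition 2.1.** *Under (A1)–(A4), $\sup_{g\in\mathcal S_n(M)}\max_j\|g_j-m_j\|_\infty\to0$ in probability.*

To describe the limit distribution, let $f_j(x,e)$ be the density of $(X_j,\varepsilon)$, and write $f_j(x)=f_j(x,0)$. Let $f_{jk}(x,u)$ be the density of $(X_j,X_k,\varepsilon)$ at $(x,u,0)$. Define
$$\Pi_j\gamma(x)=\sum_{k\ne j}\int\frac{f_{jk}(x,u)}{f_j(x)}\gamma_k(u)\,du ,$$
and use the same formula when the $\gamma_k(u)\,du$ are replaced by signed measures. The stochastic term is
$$\xi_j(x)=\frac1{n\tilde f_j(x)}\sum_{i=1}^nK_j(x,X_j^i)\{\alpha-I(\varepsilon^i\le0)\},\qquad \tilde f_j(x)=\int K_j(x,u)f_j(u)\,du.$$
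The interior bias of a univariate smoother is governed by
$$b_j=c_j^2\int v^2K(v)\,dv\ \Big\{\frac{m_j''}2+m_j'\frac{\partial_xf_j}{f_j}-\frac{(m_j')^2}2\frac{\partial_ef_j}{f_j}\Big\},\tag{2.2}$$
with all densities evaluated at $e=0$. For the boundary, let $\mu(y)$ be the mean of the density on $v\ge0$ proportional to $K(y-v)/\int_0^\infty K(w-v)\,dw$, and put $a_K=\int_0^2\{\mu(y)-y\}\,dy$. Let $B_j$ be the measure $b_j(x)\,dx$ plus the masses $c_j^2a_Km_j'(0)$ at $0$ and $-c_j^2a_Km_j'(1)$ at $1$. Finally, put $\beta_j=b_j+a_j$, where $a=(a_1,\dots,a_d)$ is the unique continuous solution of
$$a_j+\Pi_ja+\Pi_jB=\text{constant},\qquad \int a_j=-B_j[0,1],\qquad 1\le j\le d.\tag{2.3}$$

**Theorem 2.2.** *Assume (A1)–(A4). With probability tending to one, $\mathcal S_n(M)$ is nonempty and has diameter at most $n^{-21/50}$ in the sup-norm. Uniformly over $g\in\mathcal S_n(M)$ and $x\in[2h_j,1-2h_j]$,*
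$$g_j(x)=m_j(x)+\xi_j(x)+n^{-2/5}\beta_j(x)+o_P(n^{-2/5}).\tag{2.4}$$
*Hence, for every measurable choice $\hat m\in\mathcal S_n(M)$ and $0<x<1$,*
$$\sqrt{nh_j}\,\{\hat m_j(x)-m_j(x)-n^{-2/5}\beta_j(x)\}\to N\Big(0,\ \frac{\alpha(1-\alpha)f_{X_j}(x)}{f_j(x)^2}\int K^2\Big)$$
*in distribution. Uniformly over $\mathcal S_n(M)$, the constants in (2.1) satisfy*
$$n^{2/5}(\kappa_k-\kappa_j)=\frac{\int f_k\,dB_k-\int f_j\,dB_j}{f_\varepsilon(0)}+o_P(1).\tag{2.5}$$

The variance is the one found by Lee, Mammen and Park (2010). The last term in (2.2) is absent from their bias formula and from its published correction. It is the quadratic term in the expansion of the error distribution function, and it occurs already with one covariate [Jones and Hall (1990)]. By (2.5), the constants $\kappa_j$ cannot in general be replaced by a common intercept.

For the result on the algorithm we need two further assumptions.

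- **(A5)** We have $d=2$, the derivatives $m_1'$ and $m_2'$ vanish nowhere, and $c_1|m_1'|$ and $c_2|m_2'|$ are not the same constant function.
- **(A6)** $\int f_1\,dB_1\ne\int f_2\,dB_2$.

**Theorem 2.3.** *Assume (A1)–(A6). Let the starting value $g^{[0]}$ be nonrandom, or depend only on the covariates. With probability tending to one, the sequence $T^lg^{[0]}$, $l\ge0$, is eventually periodic with minimal period at least two. In particular, the probability that ordinary backfitting converges tends to zero.*

Since $B_j$ is proportional to $c_j^2$, the two nondegeneracy conditions exclude at most two values of $c_1/c_2$, unless both integrals in (A6) vanish. As an example, let $X$ be uniform, let $\varepsilon$ be normal and independent of $X$, and take $\alpha\ne1/2$ and $h_1=h_2$. Then (A5) and (A6) hold for linear components whose slopes are nonzero and differ in absolute value.

We do not prove nonconvergence for $d\ge3$ or for nonmonotone components, and we give no lower bound on the amplitude of the cycles. By (4.9) below, cycles reached from a uniformly consistent pilot estimator have amplitude $O_P(n^{-21/50})$. A stopping rule with a positive tolerance may therefore hide them.

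## 3. Numerical implementation

For $d=2$, a solution can be computed by damping. Update $g_1$ as usual. Then replace $g_2$ by the average of its old value and its usual update.

**Theorem 3.1.** *Assume (A1)–(A4) and $d=2$. With probability tending to one, every solution belongs to $\mathcal S_n(M)$, and the damped iteration converges uniformly to a solution from every starting value.*

The starting value may depend on the data, and its size is not restricted. By Theorem 2.2, all limits of the damped algorithm have the expansion (2.4).

## 4. Proofs

We take $m_0=0$ and write $m=(m_1,\dots,m_d)$. Put
$$h=n^{-1/5},\qquad r_n=n^{-2/5},\qquad\delta_n=n^{-21/50},\qquad I_j=[2h_j,1-2h_j].$$
The abbreviation "whp" means with probability tending to one. Constants $c,C$ may depend on the model and on $M$.

For a partition $\mathcal P$ of $[0,1]$ into intervals, let $\operatorname{osc}(\phi;\mathcal P)=\sum_{J\in\mathcal P}|J|(\sup_J\phi-\inf_J\phi)$. Let $\mathcal J$ be the partition into $\lceil n^{1/4}\rceil$ equal intervals, and let $\|\phi\|_*=\sum_{J\in\mathcal J}|J|\sup_J|\phi|$. For tuples we take the maximum over the components. Whp each $J\in\mathcal J$ contains $n\{\int_Jf_{X_j}\}(1+o(1))$ of the $X_j^i$, uniformly in $J$.

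The map $S_j$ reverses order, and adding a constant to $g_k$, $k\ne j$, subtracts it from $S_jg$. Hence $\|S_jg-S_jg'\|_\infty\le\sum_{k\ne j}\|g_k-g_k'\|_\infty$.

Let $q_j(x)$ be the zero of
$$\theta\mapsto EF_j(x,\theta;m)=\int K_j(x,u)\int_0^{\theta-m_j(u)}f_j(u,e)\,de\,du .$$
Taylor expansion gives $q_j-m_j=r_nb_j+o(r_n)$ and $q_j'-m_j'=O(h)$, uniformly on $I_j$. For $0\le y\le2$ it gives
$$(q_j-m_j)(h_jy)=h_jm_j'(0)\{\mu(y)-y\}+O(h^2),\qquad q_j'(h_jy)=m_j'(0)\mu'(y)+O(h),\tag{4.1}$$
and similarly at the right endpoint. Thus the measures $r_n^{-1}(q_j-m_j)\,dx$ have bounded total variation and converge weakly to $B_j$. Put $\zeta_j=q_j-m_j+\xi_j$. By Bernstein's inequality, whp
$$\|\xi_j\|_\infty+h\|\xi_j'\|_\infty\le r_n\log n,\qquad \|\Pi_j\xi\|_\infty+\Big|\int\xi_j\Big|\le n^{-1/2}\log n.\tag{4.2}$$

For a nonrandom bounded tuple $u$, define
$$\Delta_j(x,\theta,u)=F_j(x,\theta;m+u)-EF_j(x,\theta;m+u)+\tilde f_j(x)\xi_j(x).$$
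With $t=|\theta-q_j(x)|\le1$, expansion of the expectation gives
$$\begin{aligned}F_j(x,\theta;m+u)={}&\tilde f_j(x)\{\theta-m_j(x)-\zeta_j(x)+\Pi_ju(x)\}+\Delta_j(x,\theta,u)\\&+O\{(h+t)(t+\|u\|_1)+\|u\|_\infty\|u\|_1\}.\end{aligned}\tag{4.3}$$
Here $\tilde f_j$ is bounded away from zero, and $\sup_x|\Delta_j(x,q_j(x),0)|\le n^{-1/2}\log n$ whp. The increment $\Delta_j(x,\theta,u)-\Delta_j(x,q_j(x),0)$ is a centered average of independent terms. These terms are bounded by $C/h$, vanish unless $|X_j^i-x|\le h_j$, and are nonzero with probability $O\{h(t+\|u\|_1)\}$. Since $F_j$ is Lipschitz in $x$ and monotone in $\theta$, suprema over $(x,\theta)$ may be restricted to grids of polynomial size.

We denote the linearization error of an update by
$$E_jg=S_jg-m_j-\zeta_j+\Pi_j(g-m).$$

**Lemma 4.1.** *There is $\delta_0>0$ such that whp, for all $g=m+\gamma$ with $\|\gamma\|_\infty\le2M$ and $\|\gamma\|_*\le\delta_0$,*
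$$\|E_jg\|_\infty\le C\operatorname{osc}(\gamma;\mathcal J)+C(\|\gamma\|_\infty+n^{-1/20})(\|\gamma\|_*+r_n\log n).$$

*Proof.* Bracket $\gamma$ by $\mathcal J$-step tuples $u^-\le\gamma\le u^+$, rounding outward to multiples of $1/n$. There are $\exp\{O(n^{1/4}\log n)\}$ such tuples. Bernstein's inequality and a union bound give $|\Delta_j(x,\theta,u)|\le n^{-1/20}(t+\|u\|_1+r_n)$ for all of them.

Evaluate (4.3) at $\theta=m_j+\zeta_j-\Pi_ju\pm w$, where $w$ is a large multiple of $(\|u\|_\infty+n^{-1/20})(\|u\|_1+r_n\log n)$. The two values have opposite signs, so $\|E_j(m+u)\|_\infty\le w$. Finally, $S_jg$ lies between $S_j(m+u^+)$ and $S_j(m+u^-)$, and $\Pi_j$ is bounded from $L_1$ to $L_\infty$. ∎

In particular, whp $\|S_jg\|_\infty\le C$ whenever $\|g\|_\infty\le M$.

### 4.1. Proof of Proposition 2.1

Fix $j$. Let $V_l=[lh_j,(l+1)h_j)\cap[0,1]$, and call the fractional part $\tau(x)$ of $x/h_j$ the *phase* of $x$. Let $P^i(x)$ be the polynomial of degree $2p$ that equals $K_j(x,X_j^i)$ for $|x-X_j^i|\le h_j$. For $x\in V_l$ and any $\psi^i\in\{-\alpha,1-\alpha\}$,
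$$\sum_iK_j(x,X_j^i)\psi^i=Q_l(x)+\sum_{X_j^i\in V_{l+1},\ \tau(X_j^i)<\tau(x)}P^i(x)\psi^i-\sum_{X_j^i\in V_{l-1},\ \tau(X_j^i)<\tau(x)}P^i(x)\psi^i,\tag{4.4}$$
where $Q_l$ is the sum of $P^i\psi^i$ over $X_j^i\in V_{l-1}\cup V_l$. Apart from this one polynomial, only observations of smaller phase enter.

The coefficients of $Q_l$ are bounded by a fixed power of $n$. The next lemma allows us to round them to multiples of $\vartheta=e^{-\sqrt n}$.

**Lemma 4.2.** *Whp the following holds for all $l$, all $(\psi^i)$ and all rounded polynomials with this coefficient bound. If such a polynomial replaces $Q_l$, the right side of (4.4) has modulus at most $(2p+1)\vartheta$ at no more than $n^{2/3}$ design points in $V_l$.*

*Proof.* Call a point of $V_l$ a knot if it has the phase of an observation in $V_{l-1}\cup V_{l+1}$. Whp the knots cut each $V_l$ into pieces of length at most $(\log n)^2/n$, each containing at most $(\log n)^3$ design points. If the claim fails, the inequality holds at $r=\lceil n^{3/5}\rceil$ design points $X_j^{k_1}<\dots<X_j^{k_r}$ in distinct pieces, each preceded by a knot. Let observation $i_a$ give the last knot before $X_j^{k_a}$.

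Fix these indices, the polynomial, the $\psi^i$, and the blocks and phase order of all observations. There are $\exp\{O(n\log n)\}$ choices. The $a$th inequality does not involve $X_j^{i_b}$ for $b>a$, and it involves $X_j^{i_a}$ only through $P^{i_a}(X_j^{k_a})\psi^{i_a}$.

Put $v=\big||X_j^{k_a}-X_j^{i_a}|/h_j-1\big|$, which is $o(1)$. The term is monotone in $v$, with derivative at least $cv^{p-1}$ in modulus. So $X_j^{i_a}$ is confined to a set of measure $O(\vartheta^{1/p})$. Integrating in the order $i_r,\dots,i_1$ bounds the probability by $(C\vartheta^{1/p})^r\le\exp(-cn^{11/10})$. A union bound completes the proof. ∎

For a solution $g$, let $\Phi_{j,J}$ be the empirical law of the $R_j^i$ with $X_j^i\in J$. We regard it as a point of the compact space of laws on $[-\infty,\infty]$. Put $W_j^i=(g_j(X_j^i),\Phi_{j,J})$, where $J\in\mathcal J$ contains $X_j^i$.

We say that a law of $(X,Y,W_1,\dots,W_d)$ has *product form* if it equals $P(dx,dy)\prod_jQ_j(dw_j\mid x_j)$ for some Markov kernels $Q_j$, where $P$ is the true law of $(X,Y)$. With the $W_j$ in a fixed compact set, these laws form a weakly closed set. Indeed, the kernels have weak-star convergent subsequences, and an integrable function of $x$ is approximated in $L_1$ by sums of products of univariate functions.

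**Lemma 4.3.** *Uniformly over $g\in\mathcal S_n(M)$, the bounded Lipschitz distance from the empirical law of $(X^i,Y^i,W_1^i,\dots,W_d^i)$ to the laws of product form tends to zero in probability.*

*Proof.* Fix a small $\eta>0$ and an integer $L\ge1/\eta$, and put $D=4d+2$.

*Step 1: labels.* Given a mesh $\omega$, call $J\in\mathcal J$ narrow, intermediate or wide for $j$ according as the oscillation of $S_jg$ on $J$ is at most $\omega$, lies in $(\omega,D\omega]$, or exceeds $D\omega$. For at least one $\omega\in\{\eta D^{-1},\dots,\eta D^{-L}\}$, the intermediate intervals have total length at most $d/L$, summed over $j$. We use such an $\omega$. There are finitely many possibilities, so it may be treated as fixed.

Let $G_j$ be $S_jg$ rounded up to $\omega\mathbb Z$, and let $\theta_J^-$ and $\theta_J^+$ be its minimum and maximum on $J$. For $X_j^i\in J$, the *state* $A_j^i$ consists of three items:

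- the value $G_j(X_j^i)$ if $J$ is wide, and $\theta_J^-$ otherwise;
- the law $\Phi_{j,J}$, rounded to a finite $\eta$-net;
- the set of pairs $(\theta_{J'}^-,\theta_{J'}^+)$ of all wide $J'$ within distance $h_j$ of $X_j^i$.

The *sign vector* $s_j^i$ has an entry for each $\theta\in\omega\mathbb Z\cap[-C,C]$. The entry is $I(R_j^i\le\theta)$ if $\theta^-\le\theta<\theta^+$ for one of these pairs, and zero otherwise.

Finally, let $Z_j^i=\lceil kX_j^i\rceil$, with $k$ chosen in Step 4. Let $Z_0^i$ be $Y^i$ rounded to $\omega\mathbb Z$ and truncated at a large constant, which is exceeded with probability less than $\eta$. All labels take values in finite sets that do not depend on $n$. We write $A$, $s$ and $Z$ for the vectors of labels, and $H$ for entropy under their empirical law.

*Step 2: the signs are nearly determined by $(A,Z)$.* The function $F_j(\cdot,\theta;g)$ varies by $O(n^{-1/20})$ on $J$. Also, $F_j(\cdot,\theta_J^-;g)\ge0$ somewhere on $J$, and $F_j(\cdot,\theta_J^+-\omega;g)<0$ somewhere on $J$. Since $K>0$ on $(-1,1)$, only $o(nh)$ observations within distance $h_j$ of $J$ satisfy
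$$\theta_J^-<R_j^i\le\theta_J^+-\omega .$$
For each pair, $O(1/h)$ such neighborhoods cover all those with that pair. So only $o(n)$ observations fall into one of the gaps listed in their state.

Consider any other observation, and suppose that none of its covariates lies in an intermediate interval. Then $(A^i,Z^i)$ and the constants $\kappa_k$ determine $R_j^i$ to within $2d\omega$, or show that it lies beyond all thresholds. Each listed gap is longer than $4d\omega$, so $s_j^i$ is determined.

For every observation, $R_j^i$ is determined in the same sense to within $d(D+1)\omega$. Hence $s^i$ has a number of possible values that is bounded in terms of $d$ alone. Fano's inequality gives
$$H(s\mid A,Z)\le C\eta\log(1/\eta)+o(1).\tag{4.5}$$

*Step 3: counting.* Fix the order statistics of coordinate $j$, and regard $(A_j,s_j)$ as a labeling of them. We record the following side information:

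- for each $J$, its kind, $\theta_J^\pm$ and the rounded $\Phi_{j,J}$;
- for each $\theta$ and $l$, the rounded polynomial $Q_l$ in (4.4), with $\psi^i+\alpha$ the $\theta$-entry of $s_j^i$;
- the design points that are exceptional in Lemma 4.2, and their states.

On the event of Lemma 4.2 there are $O(n^{13/15})$ exceptional points. So the side information ranges over a fixed set of cardinality $e^{o(n)}$.

On a wide $J$, the value $G_j(x)$ is determined by the signs of $F_j(x,\theta;g)$ at the grid points $\theta_J^-\le\theta<\theta_J^+$. By (4.4), the state at a design point is therefore a function of the side information and the sign vectors of smaller phase. Call *causal* any labeling generated by this rule from some side information and some sign vectors.

Fix the side information and an empirical law of $(Z_j,A_j,s_j)$, with conditional probabilities $\pi(s\mid A,Z)$. Summing in decreasing order of phase shows that the products $\prod_i\pi(s_j^i\mid A_j^i,Z_j^i)$ add up to at most one over all sequences of sign vectors. A labeling with the given empirical law contributes $\exp\{-nH(s_j\mid A_j,Z_j)\}$. Thus the number of causal labelings with this law is at most
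$$\exp\{nH(s_j\mid A_j,Z_j)+o(n)\}.$$

*Step 4: a first moment bound.* Let $P_k$ be the law of $(X,Z_0)$ under which $Z$ has its true law and $X$ is uniform on its cell, given $Z$. The densities are bounded, so the Kullback–Leibler divergence of the true law from $P_k$ tends to zero as $k\to\infty$. Choose $k\ge1/\eta$ such that it is less than $\eta$.

Under $P_k^n$, condition on $Z^1,\dots,Z^n$ and on the order statistics of each coordinate. The assignments of order statistics to observations are then independent across $j$, and uniform among those that respect the cells. For fixed labelings, the method of types bounds the probability of a given empirical law of $(Z,A,s)$ by
$$\exp\Big\{nH(A,s\mid Z)-n\sum_jH(A_j,s_j\mid Z_j)+O(\log n)\Big\}.$$
By Step 3, the expected number of causal tuples with this empirical law is at most
$$\exp\big[-n\{\mathcal I-H(s\mid A,Z)\}+o(n)\big],\qquad \mathcal I=\sum_jH(A_j\mid Z_j)-H(A\mid Z).$$

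There are polynomially many empirical laws. Hence the $P_k^n$-probability that some causal tuple has $\mathcal I-H(s\mid A,Z)>2\eta$ is at most $e^{-2\eta n+o(n)}$. Under the true law the likelihood ratio is at most $e^{\eta n}$ whp. So the true probability of this event tends to zero.

By (4.5), whp $\mathcal I\le C\eta\log(1/\eta)$ for all $g\in\mathcal S_n(M)$. Now $\mathcal I$ is the divergence of the empirical law of $(Z,A)$ from the law that draws the $A_j$ independently from their empirical conditional laws given $Z_j$. Pinsker's inequality and the law of large numbers for $Z$ prove the lemma, since $\eta$ is arbitrary. ∎

We now prove the proposition. Choose events of probability tending to one on which the preceding bounds hold and the distance in Lemma 4.3 tends to zero. Take any sequence of samples in these events, and any solutions $g\in\mathcal S_n(M)$. Along a subsequence, the $\kappa_j$ converge, and the empirical laws converge to a law of product form. In the limit write $W_j=(\Gamma_j,\Phi_j)$ and $R_j=Y-\sum_{k\ne j}\Gamma_k$.

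By construction, $\Phi_j$ is the conditional law of $R_j$ given $(X_j,\Phi_j)$. By the product form, $\Phi_j$ and $R_j$ are independent given $X_j$. Therefore $\Phi_j=\Psi_j(X_j)$, where $\Psi_j(x)$ is the law of $R_j$ given $X_j=x$. By (A1), $\Psi_j(x)$ has a positive density that is jointly continuous in $x$ and its argument.

It follows that $\Phi_{j,J}$ converges to $\Psi_j$ in measure. Hence, for each $\theta$,
$$F_j(x,\theta;g)\to f_{X_j}(x)\{\Psi_j(x)(-\infty,\theta]-\alpha\}\qquad\text{in }\|\cdot\|_* .$$
So $S_jg$ converges in $\|\cdot\|_*$ to the $\alpha$-quantile of $\Psi_j(x)$. Thus $g_j$ converges to a centered continuous function $\bar g_j$, and $\Gamma_j=\bar g_j(X_j)$. With $\bar g_+(x)=\sum_j\bar g_j(x_j)$, we obtain
$$P\{Y-\bar g_+(X)\le\kappa_j\mid X_j\}=\alpha,\qquad1\le j\le d .$$

Taking expectations shows that the limits $\kappa_j$ are equal. Let $\gamma=\kappa_1+\bar g_+-\sum_jm_j$. Since $\gamma$ is additive, $E[\gamma(X)\{I(\varepsilon\le\gamma(X))-\alpha\}]=0$. By (A1) this forces $\gamma=0$, so $\bar g=m$. Therefore $\|g-m\|_*\to0$, and Lemma 4.1 gives $\|g-m\|_\infty\to0$. ∎

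### 4.2. Proof of Theorem 2.2

Consider first the linear cycle that replaces $e_j$ by $-\Pi_je$, centered. In $L_2(f(x,0)\,dx)$, and up to constants, an update projects $\sum_je_j$ onto the orthogonal complement of the functions of $x_j$. The density $f(\cdot,0)$ is bounded above and below, so the additive functions form a closed space, on which the product of these projections has norm less than one; see Mammen, Linton and Nielsen (1999), Lemma 1. Since $\Pi_j$ maps $L_1$ boundedly into $L_\infty$, the powers of the linear cycle decay geometrically in $\|\cdot\|_1$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$.

Hence (2.3) has a unique solution. For the same reason, there are a unique centered tuple $\gamma^*$ and constants $\kappa_j^*$ with
$$\gamma_j^*+\kappa_j^*=\zeta_j-\Pi_j\gamma^*.\tag{4.6}$$
Put $g^*=m+\gamma^*$, and let $\mathcal B(\delta)$ be the closed sup-norm ball of centered tuples around $g^*$.

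We consider $\delta_n\le\delta\le\delta_0$, with $\delta_0$ small. By (4.1) and (4.2), $g^*$ has a bounded Lipschitz constant, $\|\gamma^*\|_*=O(r_n\log n)$ and $\operatorname{osc}(\gamma^*;\mathcal J)=o(\delta_n)$. For $g\in\mathcal B(\delta)$ we have
$$|g_k(x)-m_k(x)|\le\delta^{19/20}+Ch\,I(x\notin I_k).\tag{4.7}$$
Given $\eta>0$, Lemma 4.1 shows that, for small $\delta_0$ and large $n$,
$$S_jg=g_j^*+\kappa_j^*-\Pi_j(g-g^*)+E_jg,\qquad\|E_jg\|_\infty\le C\|g-g^*\|_*+\eta\delta.\tag{4.8}$$
So an update maps $\mathcal B(\delta)$ into $\mathcal B(C\delta)$. To obtain a contraction, we show that an update removes roughness. Put $\ell=\delta^{-9/8}/n$, and let $\mathcal P$ be the partition into consecutive intervals of length $\ell/R$.

**Lemma 4.4.** *For every $\eta>0$ there are an integer $R$ and $\delta_0>0$ such that whp the following hold for all dyadic $\delta\in[\delta_n,\delta_0]$ and all $g\in\mathcal B(\delta)$.*

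*(a) $\operatorname{osc}(S_jg-m_j;\mathcal P)\le\eta\delta$.*

*(b) If $\operatorname{osc}(g-m;\mathcal P)\le\eta\delta$, then $\|E_jg\|_*\le C\eta\delta$, with $C$ independent of $\eta$.*

*Proof.* (a) Group the intervals of $\mathcal P$ into blocks $V=[x_0,x_0+\ell]$, and consider a block inside $[3h_j,1-3h_j]$. By (4.8), $S_jg$ stays on $V$ in an interval of length $O(\delta)$, at distance $O(\delta^{19/20})$ from $m_j(x_0)$. For $\theta$ in this range, (4.7) shows that $I(R_j^i\le\theta)-\alpha$ equals
$$\psi^i=I\{\varepsilon^i+m_j(X_j^i)\le m_j(x_0)\}-\alpha ,$$
unless
$$|\varepsilon^i+m_j(X_j^i)-m_j(x_0)|\le C\delta^{19/20}+Ch\sum_{k\ne j}I(X_k^i\notin I_k).$$
This event does not involve $g$ or $\theta$. Given $X_j^i$, it has probability $O(\delta^{19/20})$.

Write $x=x_0+\ell t$. A term of $F_j$ is polynomial on $V$ unless $X_j^i\pm h_j=x_0+\ell t_i$ for some $t_i\in[0,1]$. In that case its kernel weight is $\pm(t-t_i)_+^p\{1+O(\ell/h)\}$, up to a polynomial and a common factor. Hence a constant multiple of $F_j(x_0+\ell t,\theta;g)$ equals $w_V(t)+Q(t)$ plus an error, where $Q$ is a polynomial of degree at most $2p$ and $w_V$ is the centered version of
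$$\{2\alpha(1-\alpha)f_{X_j}(x_0)n\ell\}^{-1/2}\sum_i\pm\psi^i(t-t_i)_+^p .$$
The mean of this sum is a multiple of $t^{p+1}$ up to $O(\ell\sqrt{n\ell})$, and has been absorbed in $Q$. Uniformly in $t$, $\theta$ and $g$, the error is bounded by a variable with expectation
$$O\{\sqrt{n\ell}\,(\delta^{19/20}+\ell/h)\}=O(\delta^{3/8}+n^{-1/20}).$$

As $\delta\to0$ and $n\to\infty$, the process $w_V$ converges weakly in $C[0,1]$, uniformly in $V$, to $w(t)=\int_0^t(t-s)^p\,d\mathbb B(s)$, where $\mathbb B$ is Brownian motion. This follows from Lindeberg's theorem and a second moment bound for increments.

Almost surely, $w$ agrees with no polynomial of degree at most $2p$ on a set of positive measure. Indeed, its divided difference at $2p+2$ distinct points is a nondegenerate normal variable. By Fubini's theorem, almost surely it is nonzero for almost all choices of the points.

Let $N_R(w)$ be the largest fraction, over all $Q$, of the $R$ equal subintervals of $[0,1]$ on which $\min|w+Q|\le1/R$. Then $N_R(w)\to0$ almost surely. Otherwise the polynomials attaining a fixed positive fraction would be bounded, and a limit of them would agree with $-w$ on a set of positive measure.

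Fix $\eta'>0$, and choose $R$ with $P\{N_R(w)>\eta'\}<\eta'$. Call $V$ good if the error bound is less than $1/(2R)$ and $w_V$ is at distance less than $1/(2R)$ from $\{N_R\le\eta'\}$. For small $\delta_0$ and large $n$, a block is good with probability at least $1-2\eta'$. Each observation affects a bounded number of blocks, and there are at least $n^{0.52}$ blocks. By McDiarmid's inequality, whp the fraction of bad blocks is at most $3\eta'$ for all dyadic $\delta$.

On a good block, each $F_j(\cdot,\theta;g)$ vanishes in at most $\eta'R$ subintervals. Apply this to $O(1/\sqrt{\eta'})$ levels $\theta$, spaced $\sqrt{\eta'}\delta$ apart. On a subinterval where none of these functions vanishes, $S_jg$ oscillates by at most $\sqrt{\eta'}\delta$. On every other interval of $\mathcal P$ it oscillates by $O(\delta)$. Since $\ell=o(\delta)$, we get $\operatorname{osc}(S_jg-m_j;\mathcal P)\le C\sqrt{\eta'}\delta+o(\delta)$. This proves (a).

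(b) Bracket $g-m$ by $\mathcal P$-step tuples $u^\pm$ with values in $\eta\delta\mathbb Z$. Then $\|u^+-u^-\|_1\le3\eta\delta$ and $\|u^\pm\|_1=O(\delta^{19/20})$. The logarithm of the number of such tuples is $O(n\Lambda)$, where $\Lambda=R\delta^{9/8}\log\{1/(\eta\delta)\}$.

Let $\Delta_{j,l}(u)$ be the supremum of $|\Delta_j(x,\theta,u)|$ over $x\in V_l$ and $|\theta-q_j(x)|\le C\delta^{19/20}$. For each $l$ choose a grid point $(x,\theta)$ and a sign, which adds $O(h^{-1}\log n)$ to the entropy. The corresponding signed sum of the increments of $h\Delta_j$ is a centered average of bounded terms with variance $O(\delta^{19/20})$. Bernstein's inequality and a union bound give
$$\max_u\ h\sum_l\Delta_{j,l}(u)\le C(\delta^{19/20}\Lambda)^{1/2}+C\Lambda+Cn^{-1/2}\log n\le\eta\delta ,$$
because $19/20+9/8>2$.

Let $\bar\Delta_l=\Delta_{j,l}(u^+)+\Delta_{j,l}(u^-)$. If $\bar\Delta_l\le\delta$, inversion of (4.3) and monotonicity give $|E_jg|\le C(\bar\Delta_l+\eta\delta)$ on $V_l$. Otherwise the same bound follows from (4.8). Summation over $l$ proves (b). ∎

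Run $N$ cycles from $g\in\mathcal B(\delta)$. All iterates lie in $\mathcal B(A\delta)$, with $A=A(N)$. Apply Lemma 4.4 at a dyadic radius between $A\delta$ and $2A\delta$, with $\eta/A$ in place of $\eta$. After the first cycle all components satisfy (a). From then on, (4.8) is the linear recursion with errors of $\|\cdot\|_*$-norm at most $C\eta\delta$. Hence
$$\|T^{N-1}g-g^*\|_*\le C(\varrho^N+\eta)\delta\qquad\text{for some }\varrho<1 .$$
By (4.8), the last cycle turns this into a bound of the same order in the sup-norm. Choose $N$ large, and then $\eta$ and $\delta_0$ small. We obtain, whp and for all $\delta\in[\delta_n,\delta_0]$,
$$T^N\mathcal B(\delta)\subset\mathcal B(\delta/2),\qquad T^l\mathcal B(\delta)\subset\mathcal B(A\delta)\quad\text{for all }l\ge0.\tag{4.9}$$

By Proposition 2.1, whp $\mathcal S_n(M)\subset\mathcal B(\delta_0)$. Then (4.9) gives $\mathcal S_n(M)\subset\mathcal B(\delta_n/2)$.

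For existence we use a theorem of Browder (1959). Let $T$ be a continuous compact map of a Banach space, and let $\mathcal C_0\subset\mathcal C_1$ be convex, with $\mathcal C_0$ closed and $\mathcal C_1$ open. If $T^l\mathcal C_0\subset\mathcal C_1$ for all $l$, and $T^l\mathcal C_1\subset\mathcal C_0$ for some $l$, then $T$ has a fixed point in $\mathcal C_0$. Our $T$ is a Lipschitz function of finitely many values of $g$, so it is continuous and compact. By (4.9), we may take $\mathcal C_0=\mathcal B(\delta_n)$ and let $\mathcal C_1$ be the interior of $\mathcal B(2A\delta_n)$.

By (4.2), $r_n^{-1}\Pi_j\zeta\to\Pi_jB$ uniformly, and $r_n^{-1}\int\zeta_j\to B_j[0,1]$, in probability. Comparing (4.6) with (2.3) shows that $r_n^{-1}(\gamma^*-\zeta)\to a$ uniformly. This proves (2.4), and the central limit theorem for $\xi_j(x)$ gives the normal limit.

Finally, $\kappa_j=\kappa_j^*+O(\delta_n)$ by (4.8). The integral $\int(\gamma_j^*+\Pi_j\gamma^*)f_j$ does not depend on $j$. Integrating (4.6) against $f_j$ therefore gives (2.5). ∎

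### 4.3. Proof of Theorem 2.3

Let $d=2$, and write $S_1g_2$ and $S_2g_1$ for the two updates. The uncentered cycle $S_2S_1$ acts on the vector $u=(g_2(X_2^i))_{i\le n}$ as a map $U$ of $\mathbb R^n$. This map preserves order and commutes with the addition of constants, so it is nonexpansive in the sup-norm. Each coordinate of $Uu$ equals $u_i+Y^k-Y^i$ for some $i$ and $k$.

The limit $\lambda=\lim_ll^{-1}\max_i(U^l0)_i$ exists by subadditivity. If $Uu\ge u+c$ for some $u$, then $\lambda\ge c$, and likewise with both inequalities reversed. As a function of the responses, $\lambda$ is Lipschitz with constant 2 in the sup-norm. Hence
$$\sum_{i=1}^n|\partial\lambda/\partial Y^i|\le2\qquad\text{almost everywhere}.\tag{4.10}$$

By Theorem 2.2, whp there is a solution. After adding $\kappa_1$ to its first component, it satisfies
$$S_1g_2=g_1,\qquad S_2g_1=g_2+\lambda,\qquad\lambda=\kappa_2-\kappa_1.\tag{4.11}$$
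By (2.5) and (A6), $\lambda\ne0$ whp. We call $(i,k)$, $i\ne k$, a *loop* if $|X_j^i-X_j^k|\le h_j$ for $j=1,2$ and
$$Y^i=g_1(X_1^k)+g_2(X_2^i),\qquad Y^k=Y^i+\lambda .$$

**Lemma 4.5.** *If (4.11) has a solution, every orbit of $U-\lambda$ is eventually periodic. Outside a null set, if the orbit of $g^{[0]}$ has period one and $\lambda\ne0$, then that solution has a loop.*

*Proof.* The orbits are bounded. A bounded orbit of a sup-norm nonexpansive map of $\mathbb R^n$ converges to a periodic orbit [Nussbaum (1990), Sine (1990)]. So for some power $\bar U$ of $U-\lambda$, we have $\bar U^lu\to w=\bar Uw$.

Each coordinate of $\bar U(w+v)-w$ is a coordinate of $v$ plus one of finitely many constants. For small $v$, nonexpansiveness forces this constant to be zero. So the coordinates of $\bar U^lu-w$ eventually lie in a fixed finite set. Since they tend to zero, they eventually vanish.

If the period is one, then $U^{l+1}u-U^lu=\lambda$ for large $l$. Thus $\lambda$ is an integer combination of the $Y^i$, plus a difference of two starting values.

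Now consider the solution. For each $i$, choose an observation $k(i)$ in the window whose partial residual is the local quantile at $X_2^i$. For each $k$, choose $i(k)$ in the same way at $X_1^k$. The map $i\mapsto i(k(i))$ has a cycle $i_1,\dots,i_L$ of distinct indices, and the indices $k_a=k(i_a)$ are also distinct. Summing (4.11) along the cycle gives
$$\lambda=\frac1L\sum_{a=1}^L(Y^{k_a}-Y^{i_a}).$$
Given the covariates, the responses have a density. So almost surely the two representations of $\lambda$ have the same coefficients. These lie both in $\mathbb Z$ and in $\{0,\pm1/L\}$, and they do not all vanish. Hence $L=1$, and $(i_1,k_1)$ is a loop. ∎

It remains to show that whp there is no loop. The idea is that a loop can persist over a range of values of $Y^k-Y^i$ only if certain other observations have a comparable influence on $\lambda$. The total influence is limited by (4.10).

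*Step 1: localization.* Let $\delta$ be a large multiple of $\delta_n$. By Section 4.2 and (4.2), whp there is a solution of (4.11) with
$$\|g_j-\hat g_j\|_\infty\le\delta,\qquad|\lambda-\bar\lambda|\le\delta.\tag{4.12}$$
Here $\bar\lambda=O(r_n)$ is nonrandom, and $\hat g_j$ is $q_j+\xi_j$ plus a nonrandom function with sup-norm and Lipschitz constant $O(r_n)$. Put $\phi_1=\hat g_1$ and $\phi_2=\hat g_2+\bar\lambda$.

The derivative $\mu'(y)$ is the covariance of $v$ and $(K'/K)(y-v)$ under the density that defines $\mu(y)$. It is positive because $K$ is strictly log-concave. Therefore (A5), (4.1) and (4.2) show that $\phi_j$ is monotone with $c\le|\phi_j'|\le C$.

Define the *levels* of observation $s$ by
$$\rho_1^s=Y^s-\hat g_2(X_2^s),\qquad\rho_2^s=Y^s-\hat g_1(X_1^s).$$
They are within $\delta$ of its partial residuals. A loop is a *candidate*, by which we mean that
$$|X_j^i-X_j^k|\le h_j\ \ (j=1,2),\qquad|\rho_1^i-\phi_1(X_1^k)|\le3\delta,\qquad|\rho_2^k-\phi_2(X_2^i)|\le3\delta.\tag{4.13}$$
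Both members of a candidate have errors of order $O(h)$.

Put $N_0=nh\delta\asymp n^{19/50}$. For any fixed choice of the constants involved, the following hold whp, uniformly over intervals $\mathcal L$ with length between $16\delta$ and $C\delta$.

1. At most $CN_0$ observations have $|\varepsilon^s|\le Ch$ and $\rho_j^s\in\mathcal L$.
2. At least $cN_0$ observations have $\rho_j^s\in\mathcal L$, have $X_j^s$ in a given interval of length $ch$ on which $m_j$ is within $Ch$ of $\mathcal L$, and have the other covariate in a given fixed interval.
3. At most $n^{-1/50}N_0$ candidates have a member with $\rho_j\in\mathcal L$, even if $3\delta$ in (4.13) is replaced by $C\delta$.

To see this, approximate $\xi$ within $o(\delta)$ by one of $\exp\{O(n^{1/4}\log n)\}$ step tuples, using (4.2). The first two statements then follow from Bernstein's inequality and a union bound.

For the third, note that the partner of a given observation must lie in a set of probability $O(h\delta^2)$. For a fixed step tuple, the expected number of the pairs in question is therefore at most $\nu=CN_0\,nh\delta^2\asymp n^{17/50}$. The probability that there are $t=\lceil8\nu\rceil$ disjoint such pairs is at most $\nu^t/t!\le e^{-t}$; this device is due to Erdős and Tetali (1990). The bound survives the union over step tuples and a grid of intervals. If we drop $\xi$ and enlarge the tolerance to $Cr_n\log n$, we see that whp no observation has more than $(\log n)^3$ partners. So there are at most $2t(\log n)^3$ pairs, which proves the third statement.

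Call a sample *regular* if no kernel window is empty and (4.2), (4.12) and these three statements hold.

*Step 2: probes.* By (A5), $c_1|m_1'(x_1)|\ne c_2|m_2'(x_2)|$ for some $x_1,x_2$. The existence of a loop is symmetric in the two coordinates. So we may assume that there are $\eta>0$ and compact intervals $O_1,O_2\subset(0,1)$ of positive length with
$$(1-3\eta)\,c_1\min_{O_1}|m_1'|>c_2\max_{O_2}|m_2'|.\tag{4.14}$$

Let $x_j(s)$ be the point at which $\phi_j$ is closest to $\rho_j^s$. For $a=1,2,3$, put $A_a=4^{a+1}$, and let $j=1,2,1$, respectively. Observation $t$ is a *positive probe of generation $a$* for $s$ if
$$(1-2\eta)h_j\le|X_j^t-x_j(s)|\le(1-\eta)h_j,\qquad X_{3-j}^t\in O_{3-j},\qquad A_a\delta\le(-1)^{j+1}(\rho_j^t-\rho_j^s)\le2A_a\delta .$$
To *move* this probe means to add $(-1)^j3A_a\delta$ to $Y^t$.

Fix a large integer $r_0$. A positive family for a candidate consists of

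- $r_0$ probes of generation 1 for each member of the candidate;
- $r_0$ probes of generation 2 for each member, and for each probe of generation 1;
- $r_0$ probes of generation 3 for each probe of generation 2.

Negative families are defined by reversing the signs of the level differences and of the moves. A *configuration* is an ordered list of distinct observations that form a candidate, a positive family and a negative family. It contains a fixed number $r$ of probes, and all its errors are $O(h)$. By the second statement of Step 1, each candidate in a regular sample belongs to at least $cN_0^r$ configurations.

Take a regular sample and a configuration. Change $Y^i$ and $Y^k$ by at most $12\delta$, and move the positive family. We claim that $\lambda$ does not decrease. Keep the solution $g$ fixed, and use primes for the changed data. We show that, for all $x$ and $|\theta-\phi_j(x)|\le3\delta$,
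$$F_1'(x,\theta;g)\ge F_1(x,\theta;g),\qquad F_2'(x,\theta;g)\le F_2(x,\theta;g).\tag{4.15}$$

The moves of generations 1 and 3 can only increase $F_1$, and those of generation 2 can only decrease $F_2$.

A probe $t$ of generation 3 does not affect $F_2$ in this range. Its parent has first covariate in $O_1$, so
$$|\rho_2^t-\hat g_2(X_2^t)|=|\rho_1^t-\hat g_1(X_1^t)|\ge(1-2\eta)h_1\min_{O_1}|m_1'|-o(h).$$
On the other hand, $|\theta-\hat g_2(X_2^t)|\le h_2\max_{O_2}|m_2'|+o(h)$ whenever $|x-X_2^t|\le h_2$. By (4.14), its indicator does not change.

In every remaining case, the observation $s$ whose term in $F_j$ changes has its own $r_0$ probes in coordinate $j$, say of generation $a$. Its response has moved by at most $3A_a\delta/4$, so
$$|\theta-\rho_j^s|\le(3A_a/4+1)\delta<(A_a-1)\delta .$$
Thus all these probes cross $\theta$ in the required direction. Moreover, $|x-x_j(s)|=O(\delta)$, so each of them has weight at least $c/h$. For large $r_0$ they outweigh $s$. This proves (4.15).

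It follows that $S_1'g_2\le g_1$ and $S_2'g_1\ge g_2+\lambda$. Hence $S_2'S_1'g_2\ge g_2+\lambda$, and $\lambda'\ge\lambda$. In the same way, $\lambda'\le\lambda$ if the negative family is moved instead.

*Step 3: integration.* Fix a list of $r+2$ indices, all covariates, and the responses outside the list. Let $y\in\mathbb R^2$ be the responses of the first two indices, and $v\in\mathbb R^r$ those of the others. Let $\Omega$ be the set of $(y,v)$ for which the sample is regular, the list is a configuration, and $\lambda(y,v)=y_2-y_1$.

Changing these responses alters $\xi$ by $O\{1/(nh)\}=o(\delta)$. So by (4.13), all sections $\Omega_v$ lie in one square $\mathcal Q$ of side $8\delta$. Let $\sigma^\pm\in\mathbb R^r$ be the moves of the two families. By Step 2, for $y'\in\Omega_v$ and every $y\in\mathcal Q$,
$$\lambda(y,v+\sigma^-)\le y_2'-y_1'\le\lambda(y,v+\sigma^+).$$
Hence, if $\Omega_v$ is nonempty, its Lebesgue measure is at most
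$$\frac1{8\delta}\int_{\mathcal Q}\{\lambda(y,v+\sigma^+)-\lambda(y,v+\sigma^-)\}\,dy .$$

Write the difference as an integral of the gradient along a segment of length $O(\delta)$, and integrate over $v$. With $\Omega^+$ a $C\delta$-neighborhood of $\Omega$, this gives
$$|\Omega|\le C\int_{\Omega^+}\sum_{t=1}^r|\partial\lambda/\partial v_t|\,dy\,dv .$$
The conditional density of $(y,v)$ is bounded above and below on $\Omega^+$. So the same inequality holds for probabilities and expectations. We sum it over all lists.

The sum of the left sides is at least $cN_0^r$ times the probability that the sample is regular and a solution satisfying (4.12) has a loop.

For the right sides, fix a sample and an index $t$. We count the lists that contain $t$ as a probe and for which the sample lies in the corresponding $\Omega^+$. If there is such a list, a regular sample is obtained by changing at most $r+2$ responses by $O(\delta)$. In that regular sample, all the counted lists satisfy the level relations of a configuration, with enlarged constants.

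Follow the parents of $t$ back to the candidate. By Step 1, each probe on this path has at most $CN_0$ choices, and the candidate has at most $n^{-1/50}N_0$ choices. Each remaining probe then has at most $CN_0$ choices. So there are at most $Cn^{-1/50}N_0^r$ lists. By (4.10), the sum of the right sides is at most $Cn^{-1/50}N_0^r$.

Thus the probability of a regular sample with a loop is $O(n^{-1/50})$. Together with Lemma 4.5, this proves the theorem. ∎

### 4.4. Proof of Theorem 3.1

By Theorem 2.2, whp the nonexpansive map $U-\lambda$ has a fixed point. Up to constants, the damped algorithm iterates the map $u\mapsto\{u+(Uu-\lambda)\}/2$. Such an iteration converges to a fixed point for every nonexpansive self-map of a compact convex subset of a Banach space [Ishikawa (1976)]. We apply this to closed balls around the fixed point, and obtain a limit $\pi(u)$ for every $u\in\mathbb R^n$.

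The undamped updates are Lipschitz functions of $u$, and $g_2$ is an exponentially weighted average of them and of its starting value. So the fitted functions converge uniformly to a solution.

The map $\pi$ is nonexpansive, and its range is the set of all fixed points of $U-\lambda$. This set is therefore connected, and so is the set of all solutions. Whp $\mathcal S_n(M)$ is nonempty and contained in $\mathcal B(\delta_n)$, which lies in the interior of the ball $\{\|g\|_\infty\le M\}$. Hence $\mathcal S_n(M)$ is both open and closed in the set of all solutions, and the two sets coincide. ∎
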